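# The Price of Upper Confidence Bounds in Federated Linear Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated linear bandits with heterogeneous clients, $N$ clients share a $d_g$-dimensional parameter, and each also has its own $d_l$-dimensional parameter. Li and Wang (2022) proposed an upper confidence bound (UCB) algorithm for this model and stated the regret bound $\tilde O(d_g\sqrt T+d_l\sqrt{NT})$. We show that no UCB algorithm with valid confidence bounds attains this rate when contexts may depend on the past. For long horizons, the best regret such algorithms can guarantee is

$$\tilde\Theta\Big(d_g\sqrt T+d_g^{1/4}d_l^{3/4}\sqrt{NT}+d_l\sqrt{NT}\Big).$$

The middle term is forced with two arms per round and unlimited communication. The matching upper bound is attained by an asynchronous algorithm based on instrumental variables, which sends $O(d_gN^2\log T)$ messages.

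## 1 Introduction

Federated bandit algorithms let many clients learn from each other without pooling their raw observations. Clients are rarely identical, so Li and Wang (2022) introduced a model in which the reward is the sum of a global linear term and a local one. Their regret bound is what one would pay if the two terms could be observed separately. The global part costs $d_g\sqrt T$, as in a single centralized problem, and the local part costs $d_l\sqrt{NT}$, as in $N$ small independent problems. They identify collaborative confidence interval estimation as the central task of federated bandit learning. We ask how well this task can be done in their model.

Two difficulties arise. The first is that contexts can react to earlier rewards, as when a user's features summarize that user's history. The error in a client's local estimate can then be correlated with its later global features, and this effect does not average out over clients. The second is that the standard remedies are expensive. Learning separately at each client costs $(d_g+d_l)\sqrt{NT}$, and a confidence ellipsoid for all $d_g+Nd_l$ unknowns has a radius that grows with $N$.

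For the first difficulty, we prove that the loss is unavoidable. We construct contexts that hide the direction of the global parameter completely, however many clients take part. Every valid UCB algorithm then has regret $\Omega(d_g^{1/4}d_l^{3/4}\sqrt{NT})$, whatever its estimator and whatever the shape of its confidence sets. The same lower bound applies to the regret that an arbitrary algorithm can certify.

For the second difficulty, we give a UCB algorithm that pays only this unavoidable loss, up to logarithmic factors. The server estimates the global parameter from the rapidly changing part of the global features, and each client handles the slowly changing part with its recent data. When $d_g\gg d_l$, this improves the $N$-dependent term in the best previous bound we know by a factor of $(d_g/d_l)^{1/4}$.

## 2 Related Works

Event-triggered communication for linear bandits was studied by Wang et al. (2020) and made asynchronous by Li and Wang (2022). He et al. (2022) removed the context regularity assumption for homogeneous clients, and we use their method for controlling unsent observations. Models with shared and private parameters go back to Li et al. (2010), where the private parameters belong to arms. Das and Sinha (2024) analyze that model under a diversity condition. For arbitrary contexts, the best previous bound we know for our model follows from the reduction to regression of Foster et al. (2020).

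Optimism is known to be suboptimal for instance-dependent regret (Lattimore and Szepesvári, 2017), and Xu (2026) proves a worst-case separation for a specified LinUCB rule. Our lower bound covers all valid UCB rules at once. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) show that adaptively chosen covariates can make a single linear functional polynomially harder to estimate. Those results concern one final estimate, whereas a regret lower bound needs the intervals to stay wide in most rounds. The closest construction is that of Jin (2026), who proves minimax bounds for a single linear bandit using Gaussian arms that are correlated, block by block, with the posterior error. Our construction also uses this device. Here it serves to hide the global parameter behind the local ones, so that the same global directions can be reused at every client.

Bias caused by feedback in the presence of individual effects is classical in panel data (Nickell, 1981; Chamberlain, 2022), as is its removal by instrumental variables (Anderson and Hsiao, 1981). Our instrument is a matrix-valued relative of the filtered regressor of Phillips and Magdalinos (2009). We analyze it with the potential argument used for the online Newton step (Hazan et al., 2007). Regret certificates were studied by Dann et al. (2019).

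## 3 Methodology

We first define the model and the class of algorithms. We then state the lower bound, describe an algorithm that matches it, and compare the rates. All proofs are in the appendix.

### 3.1 Problem Formulation

In round $t\in[T]$, a client $i_t\in[N]$ receives a compact arm set $\mathcal A_t$. An arm is a pair $a=(x,z)\in\mathbb R^{d_g}\times\mathbb R^{d_l}$ with $\|x\|,\|z\|\le1$, and its mean reward at client $i$ is

$$f_i(a)=\langle\theta,x\rangle+\langle\beta_i,z\rangle,\qquad \|\theta\|,\|\beta_i\|\le1 .$$

The client plays $a_t\in\mathcal A_t$ and observes $y_t=f_{i_t}(a_t)+\eta_t$. The noise $\eta_t$ is centered and 1-sub-Gaussian given everything generated before it.

An *environment* consists of the parameters and a rule for producing $(i_t,\mathcal A_t)$. The rule may be randomized, and it may depend on the parameters and on earlier rounds. This is the usual setting for self-normalized confidence sets (Abbasi-Yadkori et al., 2011).

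Let $T_i$ be the number of rounds of client $i$. The regret is $R_T=\sum_t r_t$, where $r_t=\max_{a\in\mathcal A_t}f_{i_t}(a)-f_{i_t}(a_t)$. The communication cost $C_T$ is the number of messages between the clients and a central server. We assume $T\ge\max\{2,N,d_g,d_l\}$, since otherwise the regret bounds are trivial.

**Valid UCB algorithms:** An algorithm is a *$\delta$-valid UCB algorithm* if it plays a maximizer of an index $U_t$ with the following two properties.

1. $U_t(0)=0$ whenever the zero arm is offered.
2. In every environment, with probability at least $1-\delta$, we have $U_t(a)\ge f_{i_t}(a)$ for all $t$ and all $a\in\mathcal A_t$.

This includes $U_t(a)=\sup_{w\in\mathcal C_t}\langle w,a\rangle$ for any confidence sets $\mathcal C_t$ with coverage $1-\delta$. The index may be randomized and may use the data of all clients.

**Valid certificates:** An arbitrary algorithm has *$\delta$-valid certificates* if it announces a number $\bar r_t\ge0$ before seeing $y_t$, and in every environment $r_t\le\bar r_t$ holds for all $t$ with probability at least $1-\delta$. The usual analysis of a UCB algorithm bounds the sum of such certificates, namely the interval widths at the played arms.

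**Context regularity:** Li and Wang state their regret bound under a regularity assumption on the global features. Appendix F shows that no distribution satisfies this assumption when $d_g\ge2$, so we work without it. Our lower bound makes no claim about models with other, satisfiable diversity conditions.

### 3.2 Lower Bound for Heterogeneous Clients

**Theorem 1 (Regret and Certificate Lower Bound).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\delta\le1/10$ and $d_g\ge C_1d_l$, and fix any sequence of clients with $T_i\ge C_1d_g^3\log T$ for all $i$. Put*

$$\underline R=c_1\,d_g^{1/4}d_l^{3/4}\sum_{i=1}^N\sqrt{T_i}.$$

*(a) Every $\delta$-valid UCB algorithm has $\mathbb E R_T\ge\underline R$ in some environment.*

*(b) Every algorithm with $\delta$-valid certificates has $\mathbb E\sum_t\bar r_t\ge\underline R$ in some environment.*

*These environments use the given client sequence, standard Gaussian noise, and at most two arms per round.*

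The proof is in Appendix B. The idea is easiest to see for $d_l=1$.

Each client's global feature follows a random walk with $\kappa$ steps. Along $\theta$, each step is negatively correlated with the current error in the estimate of the client's mean reward. The correlation is chosen so that the step looks isotropic and the predicted reward does not move. The data then have the same law for all $\theta$ on a sphere.

The learner therefore cannot exclude that the latest step was unusually well aligned with $\theta$, by a factor of up to about $\sqrt{d_g}$. Alignment by a factor $\kappa$ shifts the mean reward by about $\sqrt{\kappa/T_i}$. Detecting this shift takes $T_i/\kappa$ rounds, and by then the walk has moved again. With $\kappa\approx\sqrt{d_g}$, a valid upper bound stays too high by $d_g^{1/4}/\sqrt{T_i}$ throughout the run.

### 3.3 Learning with Instrumental Variables

The lower bound uses slowly moving global features. We now build an estimator from the part that moves quickly. Fix $\kappa\ge1$, and index the rounds of one client by $s=1,2,\dots$

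**Instruments:** Let $V_s=I+\sum_{j\le s}z_jz_j^\top$ and $\ell_s=z_s^\top V_{s-1}^{-1}z_s$. Starting from $B_0=0$, the client computes

$$\tilde x_s=\frac{x_s-B_{s-1}^\top z_s}{1+\kappa\ell_s},\qquad B_s=B_{s-1}+\kappa V_{s-1}^{-1}z_s\tilde x_s^\top. \tag{1}$$

Thus $\tilde x_s$ is the residual from an online regression of $x$ on $z$ whose step size is enlarged by the factor $\kappa$. It is determined before the reward is drawn.

**Global estimation:** Stack the observations of client $i$ as the rows of $X_i,Z_i,\tilde X_i,y_i$. Put

$$\Psi_i=X_i+(\kappa-1)\tilde X_i,\qquad \Omega_i=I-Z_i(I+Z_i^\top Z_i)^{-1}Z_i^\top .$$

The client's message consists of

$$S_i=\tilde X_i^\top\tilde X_i,\qquad H_i=\Psi_i^\top\Omega_iX_i,\qquad h_i=\Psi_i^\top\Omega_iy_i .$$

These have $O(d_g^2)$ entries and can be computed from running sums. From the latest message of each client, the server forms

$$S=I/\kappa+\sum_iS_i,\qquad \hat\theta=\Big(I+\sum_iH_i\Big)^{-1}\sum_ih_i. \tag{2}$$

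Appendix C shows that the inverse exists.

**Local estimation:** Let $\mathcal J_s$ be the partition of $\{1,\dots,s\}$ into dyadic intervals given by the binary expansion of $s$, with longer intervals first. For a dyadic interval $J$, let $X_J,Z_J,y_J$ be the corresponding rows of the client's data. Put $\mu=(\kappa T)^{-2}$ and

$$P_J=Z_J(\mu I+Z_J^\top Z_J)^{-1}Z_J^\top\ \text{ if }|J|>1,\qquad P_J=1\ \text{ if }|J|=1 .$$

**Arm selection:** Let $(\hat\theta,\bar S)$ be the pair last sent by the server. If round $t$ is the $s$-th round of its client, $\mathcal C_t$ is the set of $(\theta',\beta')$ with $\|\theta'\|,\|\beta'\|\le1$ and

$$\|\theta'-\hat\theta\|_{\bar S}\le\rho_g,\qquad \sum_{J\in\mathcal J_{s-1}}\|y_J-X_J\theta'-Z_J\beta'\|_{P_J}^2\le\rho_l^2. \tag{3}$$

Here $\Lambda=\log(T/\delta)$ with $\delta\le1/2$, and

$$\rho_g^2=C_0\Lambda\,(d_g+Nd_l/\kappa),\qquad \rho_l^2=C_0\Lambda^2d_l,$$

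for a large absolute constant $C_0$. If this set is empty, the client drops the constraints (3). Each index is the value of a convex program, and the client stores sufficient statistics for only $O(\log T)$ intervals.

> **Algorithm 1: Async-LinUCB-IV**
>
> Initialize $\hat\theta=0$ and $S=\bar S=I/\kappa$. For $t=1,\dots,T$:
>
> 1. Client $i=i_t$ plays a maximizer of $U_t(a)=\max_{w\in\mathcal C_t}\langle w,a\rangle$, observes $y_t$, and updates its statistics.
> 2. **Upload.** Let $\Delta S_i$ be the increase in $S_i$ since the client's last upload. If $\det(\bar S+\Delta S_i)>(1+N^{-2})\det\bar S$, the client sends $(S_i,H_i,h_i)$ and the server updates $S$.
> 3. **Download.** If $\det S>2\det\bar S$, the server computes $\hat\theta$ by (2), sets $\bar S=S$, and sends $(\hat\theta,\bar S)$ to all clients.

As in the protocol of Li and Wang, the server never requests data or waits for a reply.

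**Lemma 2 (Confidence sets).** *With probability at least $1-\delta$, the pair $(\theta,\beta_{i_t})$ satisfies (3) in every round.*

The local parameters contribute only $Nd_l/\kappa$ to the squared global radius. The next lemma shows what this reduction costs locally.

**Lemma 3 (Sum of widths).** *Let $\bar r_t=\max_{w,w'\in\mathcal C_t}\langle w-w',a_t\rangle$ and $1\le\kappa\le T$. If the constraints (3) are never dropped, then*

$$\sum_t\bar r_t=O\Big(\Lambda^{5/2}\sqrt{T\big(d_g^2+Nd_l(\kappa d_l+d_g/\kappa)\big)}\Big).$$

Balancing the two terms that involve $\kappa$ gives the upper bound.

**Theorem 4 (Regret and Communication Cost).** *With $\kappa=\max\{1,\sqrt{d_g/d_l}\}$, Algorithm 1 is a $\delta$-valid UCB algorithm, and the $\bar r_t$ are $\delta$-valid certificates. With probability at least $1-\delta$,*

$$R_T\le\sum_t\bar r_t=O\Big(\Lambda^{5/2}\big(d_g\sqrt T+d_l^{3/4}(d_g+d_l)^{1/4}\sqrt{NT}\big)\Big).$$

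*The communication cost always satisfies $C_T=O(d_gN^2\log T)$.*

This is the same order of communication that Li and Wang use for their smallest regret bound.

### 3.4 Comparison of the Rates

**Corollary 5 (Optimal UCB regret).** *Let $1/T\le\delta\le1/10$ and $T\ge CN(d_g+d_l)^3\log T$ for a large absolute constant $C$. Among $\delta$-valid UCB algorithms, the smallest worst-case expected regret is*

$$\tilde\Theta\Big(d_g\sqrt T+d_g^{1/4}d_l^{3/4}\sqrt{NT}+d_l\sqrt{NT}\Big).$$

The table below omits logarithmic factors.

| Method | Regret | Case $d_l=1,\ N=d_g^2$ |
|---|---|---|
| LinUCB at each client | $(d_g+d_l)\sqrt{NT}$ | $d_g^2\sqrt T$ |
| LinUCB on all parameters | $(d_g+Nd_l)\sqrt T$ | $d_g^2\sqrt T$ |
| Foster et al. (2020), centralized | $d_g\sqrt T+d_l^{1/2}(d_g+d_l)^{1/2}\sqrt{NT}$ | $d_g^{3/2}\sqrt T$ |
| **Algorithm 1, optimal among valid UCB** | $d_g\sqrt T+d_l^{3/4}(d_g+d_l)^{1/4}\sqrt{NT}$ | $d_g^{5/4}\sqrt T$ |
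| Rate stated by Li and Wang | $d_g\sqrt T+d_l\sqrt{NT}$ | $d_g\sqrt T$ |

The loss in Theorem 1(a) is specific to optimism. With two arms per round, centralized SquareCB (Foster and Rakhlin, 2020) has regret $\tilde O(\sqrt{(d_g+Nd_l)T})$ against adaptive contexts. (Their result is for bounded rewards, and truncating Gaussian noise costs a logarithmic factor.) On these environments small regret is therefore achievable, but by Theorem 1(b) it cannot be certified.

## 4 Conclusion

We determined, up to logarithmic factors, the best worst-case regret of valid UCB algorithms in the heterogeneous model of Li and Wang. The global and local components cannot be learned at separate costs, because feedback couples them through the term $d_g^{1/4}d_l^{3/4}\sqrt{NT}$. An instrumental-variable estimator attains this rate under asynchronous communication.

We have not optimized the logarithmic factors or the number of messages. It would also be useful to find the weakest satisfiable diversity condition that removes the coupling term.

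## Appendix A. Notations and Technical Lemmas

We write $d=d_g$, $p=d_l$ and $\|v\|_M^2=v^\top Mv$. Symbols introduced inside a proof are local to it. We use three standard facts.

- **(D1)** If $0\prec M\preceq M'$, then $M'\preceq(\det M'/\det M)\,M$.
- **(D2)** For $K\succeq0$, the difference $\log\det(M+K)-\log\det M$ is nonincreasing in $M\succ0$. Also $\log\det(I+K)\le\operatorname{tr}K$.
- **(D3)** If $M'=M+vv^\top$, then $\log(\det M'/\det M)=\log(1+\|v\|^2_{M^{-1}})\ge\|v\|^2_{M'^{-1}}$.

**Lemma 6 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Suppose each vector $\phi_t$ is determined before $\eta_t$ is drawn. Let $M_0\succ0$ be fixed and $M_t=M_0+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta'$, for all $t$,*

$$\Big\|\sum_{\tau\le t}\phi_\tau\eta_\tau\Big\|^2_{M_t^{-1}}\le\log\frac{\det M_t}{\det M_0}+2\log\frac1{\delta'} .$$

**Lemma 7 (Hidden alignment).** *Let $m>p+1$ and $\kappa>0$. There is a joint law of $(u,G,\nu)$ such that:*

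- *$u$ is uniform on the unit sphere of $\mathbb R^m$;*
- *$G\in\mathbb R^{p\times m}$ has independent $\mathcal N(0,1)$ entries;*
- *$\nu\sim\mathcal N(0,\kappa^2I_p)$ is independent of $G$;*
- *$\Pr(Gu\ne\nu)\le\kappa^2p/(m-p-1)$.*

*Proof.* Draw $G$ and $\nu$ independently and put $v=G^\top(GG^\top)^{-1}\nu$. Let $v'$ be a uniform unit vector in $\ker G$. Set $u=v+\sqrt{1-\|v\|^2}\,v'$ if $\|v\|\le1$, and $u=v'$ otherwise. In the first case $Gu=\nu$.

The law of $u$ is rotation invariant because the law of $G$ is. By the formula for the mean of an inverse Wishart matrix,

$$\mathbb E\|v\|^2=\kappa^2\,\mathbb E\operatorname{tr}(GG^\top)^{-1}=\frac{\kappa^2p}{m-p-1}.$$

Markov's inequality completes the proof. ∎

For one client, consider scalars $\lambda_s,\varepsilon_s$ and vectors $q_s\in\mathbb R^p$ that satisfy

$$q_s=q_{s-1}+\kappa V_{s-1}^{-1}z_s\lambda_s,\qquad \varepsilon_s=\lambda_s+\langle q_s,z_s\rangle. \tag{4}$$

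By (1), $x_s=\tilde x_s+B_s^\top z_s$. Hence, for any $(\vartheta,\gamma)\in\mathbb R^d\times\mathbb R^p$, a solution of (4) with $q_0=\gamma$ is

$$\lambda_s=\langle\vartheta,\tilde x_s\rangle,\qquad q_s=B_s\vartheta+\gamma,\qquad \varepsilon_s=\langle\vartheta,x_s\rangle+\langle\gamma,z_s\rangle. \tag{5}$$

**Lemma 8 (Filter inequality).** *If (4) holds for $j<s\le k$, then, with sums over this range,*

$$(2\kappa-1)\sum\lambda_s^2\le\|q_j\|_{V_j}^2+\sum\varepsilon_s^2+2(\kappa-1)\sum\lambda_s\varepsilon_s .$$

*If $q_j=0$, then $\sum\lambda_s^2\le\sum\varepsilon_s^2$. In particular, $\tilde X_i^\top\tilde X_i\preceq X_i^\top X_i$.*

*Proof.* Expand $q_{s-1}=q_s-\kappa V_{s-1}^{-1}z_s\lambda_s$ and use $\langle q_s,z_s\rangle=\varepsilon_s-\lambda_s$. This gives

$$\begin{aligned}\|q_s\|_{V_s}^2-\|q_{s-1}\|_{V_{s-1}}^2&=(\varepsilon_s-\lambda_s)^2+2\kappa\lambda_s(\varepsilon_s-\lambda_s)-\kappa^2\ell_s\lambda_s^2\\&\le\varepsilon_s^2+2(\kappa-1)\lambda_s\varepsilon_s-(2\kappa-1)\lambda_s^2 .\end{aligned}$$

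Summing over $s$ proves the first claim. If $q_j=0$, Cauchy–Schwarz gives $\big((2\kappa-1)\|\lambda\|+\|\varepsilon\|\big)\big(\|\lambda\|-\|\varepsilon\|\big)\le0$, which is the second. The last claim is the case (5) with $\gamma=0$. ∎

## Appendix B. Proof of Theorem 1

Let $c>0$ be a small absolute constant. The constants in $O(\cdot)$ below do not depend on $c$, and $C_1$ is chosen after $c$. Put

$$m=d-1,\qquad \kappa=\big\lfloor\sqrt{cm/p}\big\rfloor,\qquad \alpha=1/\kappa .$$

For large $C_1$ we have $\kappa\ge2$, $\kappa p\le m$ and $m-p-1\ge m/2$.

We first ignore the norm constraints, extending the algorithm arbitrarily to inputs that violate them. Step 3 restores the constraints.

### Step 1: The base experiment

Draw $u$ uniformly from the unit sphere of $\mathbb R^m$ and set $\theta=(u/2,1/2)$. Given $u$, the clients are generated independently. For a client with $n=T_i$ rounds, put

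$$\sigma^2=cp/n,\qquad \Delta=\sigma\sqrt{p\kappa}/140,$$

and draw its local parameter $\beta\sim\mathcal N(0,\sigma^2I)$. Split its rounds into $\kappa$ consecutive blocks, each of length at most $2n/\kappa$.

The environment maintains a matrix $\Phi\in\mathbb R^{p\times m}$ and a pair $(\hat b,\Sigma)$. Initially $\Phi=0$, $\hat b=0$ and $\Sigma=\sigma^2I$. Write $b=\beta+\Phi u$.

*At the start of each block:*

- **(B1)** Let $e=\Sigma^{-1/2}(b-\hat b)$. Draw a fresh standard Gaussian vector $\zeta$ and matrix $G'$, and set
$$g=-\sqrt\alpha\,e+\sqrt{1-\alpha}\,\zeta,\qquad G=gu^\top+G'(I-uu^\top).$$
- **(B2)** In this order, set $(\hat b',\Sigma')=(\hat b,(1+\kappa)\Sigma)$, add $\sqrt\alpha\,\Sigma^{1/2}G$ to $\Phi$, and multiply $\Sigma$ by $1-\alpha$.

*In each round:*

- **(B3)** Let $\mathcal H=(\hat b'-\hat b)^\perp$ if $p\ge2$, and $\mathcal H=\mathbb R$ if $p=1$. In both cases $\dim\mathcal H\ge p/2$. Draw a uniform unit vector $z\in\mathcal H$ and put $o=-\langle\hat b,z\rangle-\Delta$. Offer the arms $0$ and $a=\big((2\Phi^\top z,\,2o),\,z\big)$. Then
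$$f(a)=\langle b-\hat b,z\rangle-\Delta. \tag{6}$$
- **(B4)** Let $Y=\langle b,z\rangle+\eta$ with fresh $\eta\sim\mathcal N(0,1)$. If $a$ is played, the reward is $Y+o$. If $0$ is played, the reward is a separate $\mathcal N(0,1)$ variable, and $Y$ is generated privately. In either case add $zz^\top$ to $\Sigma^{-1}$ and $zY$ to $\Sigma^{-1}\hat b$. Update $(\hat b',\Sigma')$ in the same way.

The *record* of a client is its sequence of $G$'s, $z$'s and $Y$'s. It determines $\Phi,\hat b,\Sigma,\hat b',\Sigma'$ and the offered arms, and it does not depend on the algorithm's actions. Let $\mathbb P$ denote the law of this experiment.

### Step 2: The records are independent of $u$

We show by induction that, given $u$ and the record so far, $b\sim\mathcal N(\hat b,\Sigma)$, and that the law of the next entry of the record does not involve $u$. The statement about $b$ holds initially.

In (B1), $e$ is conditionally standard Gaussian. So $g$ and $e^\circ=\sqrt{1-\alpha}\,e+\sqrt\alpha\,\zeta$ are independent standard Gaussian vectors. Hence $G$ is a standard Gaussian matrix independent of $e^\circ$. Since $Gu=g$, the new value of $b-\hat b$, in terms of the old $\Sigma$, is

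$$\Sigma^{1/2}(e+\sqrt\alpha\,g)=\sqrt{1-\alpha}\,\Sigma^{1/2}e^\circ .$$

This agrees with the update of $\Sigma$ in (B2).

In (B3), the law of $z$ depends only on the record. In (B4), $Y$ has conditional law $\mathcal N(\langle\hat b,z\rangle,1+z^\top\Sigma z)$, and the update is Gaussian conditioning. This completes the induction.

Consequently, the records of the other clients are independent of $u$ and of all the variables of any given client.

### Step 3: The norm constraints

Consider the entries of all the matrices $G$, the entries of all the vectors $\beta/\sigma$, and all the numbers $\langle b-\hat b,z\rangle/\sigma$. There are at most $3T$ of them. Each is conditionally a centered Gaussian with variance at most one, since $\Sigma\preceq\sigma^2I$. With probability at least $1-c$, all are bounded in absolute value by $M=\sqrt{2\log(6T/c)}$.

On this event, put $\chi=M\sigma\sqrt{\kappa pm}$. Then $\|\beta\|\le\chi$, $\|\Phi\|\le\chi$ and

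$$|o|\le\|b\|+|\langle b-\hat b,z\rangle|+\Delta\le4\chi .$$

Also $\chi^2\le M^2d^3/n\le1/68$ for large $C_1$, so all the norm constraints hold. Thus the event $\mathcal E$ that all constraints hold satisfies $\mathbb P(\mathcal E)\ge1-c$.

For each fixed $u$ and $\beta_1,\dots,\beta_N$ of norm at most one, we obtain a legal environment by offering only the zero arm from the first violation onward. On $\mathcal E$ it coincides with the experiment. We use the same convention for the next experiment.

### Step 4: The planted experiment

Fix a round $t$, and consider the block of client $i_t$ that contains it. The planted experiment differs from the base experiment in two places, both at this client.

1. At the start of this block, replace (B1) by drawing $(G,\nu)$ from its conditional law given $u$ in Lemma 7, using fresh randomness.
2. In round $t$, take $z=\Pi e'/\|\Pi e'\|$, where $e'=\Sigma'^{-1/2}(b-\hat b')$ and $\Pi$ is the orthogonal projection onto $\mathcal H$.

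After round $t$, only the zero arm is offered.

At the start of the block, $b$ jumps by $\sqrt\alpha\,\Sigma^{1/2}Gu$. Let $\mathbb Q$ be the law of the variant in which it jumps by $\sqrt\alpha\,\Sigma^{1/2}\nu$ instead, with $Y$, $e'$ and (6) computed from this $b$. By Lemma 7, the variant and the planted experiment can be coupled to agree except with probability $2c$.

By Step 2, $u$ is independent of $e$ and the earlier record jointly. Hence the same is true of $(G,\nu)$. Under $\mathbb Q$, the matrix $G$ is therefore standard Gaussian given the earlier record. Given the record including $G$, the vector $b$ has mean $\hat b$ and covariance $(1+\alpha\kappa^2)\Sigma=(1+\kappa)\Sigma$, in terms of the old $\Sigma$.

It follows that $b\sim\mathcal N(\hat b',\Sigma')$ given the record, throughout the block and up to the start of round $t$. In particular $e'$ is conditionally standard Gaussian, so the vector $z$ of round $t$ is again uniform on the unit sphere of $\mathcal H$.

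Define the *view* to consist of all records up to and including this $z$, the rewards of the zero arm so far, and the algorithm's randomness. The view determines the decision and the certificate in round $t$. Under both $\mathbb P$ and $\mathbb Q$, the parts of the view other than the record of client $i_t$ have the same law and are independent of that client's variables.

### Step 5: The two laws of the view are close

The only conditional laws that differ are those of the $Y$'s in the current block. They are

$$\mathcal N(\langle\hat b',z\rangle,1+z^\top\Sigma'z)\ \text{ under }\mathbb Q,\qquad \mathcal N(\langle\hat b,z\rangle,1+z^\top\Sigma z)\ \text{ under }\mathbb P.$$

Put $\tau^2=2\kappa\sigma^2$ and $D=\langle\hat b'-\hat b,z\rangle$. Since $\Sigma\preceq\Sigma'\preceq\tau^2I$, each round contributes at most $D^2/2+\tau^4/4$ to the Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$. The block length $k$ satisfies $k\tau^2\le4cp$, so

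$$k\tau^4/4\le2c^2\kappa p^2/n\le c .$$

If $p\ge2$, then $D=0$ by the choice of $\mathcal H$.

If $p=1$, let $b_0$ be the common value of $\hat b$ and $\hat b'$ at the start of the block. Then $\hat b-b_0$ and $\hat b'-b_0$ equal $\Sigma$ and $\Sigma'$, respectively, times the same sum $\sum z(Y-zb_0)$. Hence $|D|\le|\hat b'-b_0|$. Under $\mathbb Q$, the second moment of $\hat b'-b_0$ is the decrease in $\Sigma'$ since the block began, which is at most $k\tau^4$. Thus $\mathbb E_{\mathbb Q}D^2\le4c\tau^2$, and the terms $D^2/2$ contribute at most $8c^2$ in total.

In both cases, Pinsker's and Markov's inequalities give

$$\mathrm{TV}(\mathbb P_{\rm view},\mathbb Q_{\rm view})=O(\sqrt c),\qquad \mathbb Q(|D|>\Delta\text{ in round }t)=O(c). \tag{7}$$

### Step 6: The planted arm is often good

Each round adds one to $\operatorname{tr}\Sigma^{-1}$, and the factors from (B2) multiply it by at most $(1-\alpha)^{-\kappa}\le4$ in total. Hence

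$$\operatorname{tr}\Sigma^{-1}\le4(p/\sigma^2+n)\le\frac{8p}{\sigma^2},\qquad \operatorname{tr}\Sigma'^{-1}\le\frac{8p}{\kappa\sigma^2}+\frac{2n}\kappa\le\frac{10p}{\kappa\sigma^2}.$$

Since $\dim\mathcal H\ge p/2$, in round $t$ we have $\mathbb E_{\mathbb Q}[z^\top\Sigma'^{-1}z]\le20/(\kappa\sigma^2)$. Let $\mathcal G$ be the event that

$$z^\top\Sigma'^{-1}z\le200/(\kappa\sigma^2)\quad\text{and}\quad|D|\le\Delta .$$

This event depends only on the view, and $\mathbb Q(\mathcal G)\ge0.9-O(c)$.

Now write

$$\langle b-\hat b',z\rangle=\|\Pi e'\|\,z^\top\Sigma'^{1/2}z+\langle(I-\Pi)e',\Sigma'^{1/2}z\rangle .$$

Given the view, the second term is symmetric and independent of $\|\Pi e'\|$. Also $\|\Pi e'\|^2$ is chi-squared with $\dim\mathcal H$ degrees of freedom, so its median is at least $\dim\mathcal H/3\ge p/6$. By Jensen's inequality, $z^\top\Sigma'^{1/2}z\ge(z^\top\Sigma'^{-1}z)^{-1/2}$.

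So on $\mathcal G$, with conditional probability at least $1/4$,

$$\langle b-\hat b',z\rangle\ge\sigma\sqrt{p\kappa/1200}\ge4\Delta .$$

Together with (6) and $|D|\le\Delta$, this gives

$$\mathbb Q\big(f(a)\ge2\Delta\mid\text{view}\big)\ge1/4\quad\text{on }\mathcal G. \tag{8}$$

### Step 7: Conclusion

Let $\mathcal F$ be the event that the algorithm plays $0$ in round $t$ and all arms offered up to that round are legal. For part (b), require also that $\bar r_t<\Delta$. This event depends only on the view.

On $\mathcal F\cap\{f(a)\ge2\Delta\}$ the algorithm violates its validity guarantee. In part (a) we have $U_t(a)\le U_t(0)=0<f(a)$, and in part (b) we have $\bar r_t<r_t$. The guarantee applies to every legal planted environment. Adding the probabilities of an illegal $\beta_i$ and of $Gu\ne\nu$, we obtain

$$\mathbb Q(\mathcal F,\ f(a)\ge2\Delta)\le\delta+3c .$$

By (8), $\mathbb Q(\mathcal F)\le4\delta+0.1+O(c)$. By (7) and Step 3, for small $c$,

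$$\mathbb P(\text{play }0)\le0.6\ \text{ in part (a)},\qquad \mathbb P(\text{play }0,\ \bar r_t<\Delta)\le0.6\ \text{ in part (b)}.$$

Under $\mathbb P$, Step 2 and (6) show that $f(a)\le-\Delta$ with probability $1/2$ given the view. If this happens and $a$ is played, then $r_t\ge\Delta$.

For part (a), it follows that $\mathbb P(r_t\ge\Delta,\ \mathcal E)\ge0.2-c\ge0.1$.

For part (b), validity in the base environments gives $\tfrac12\mathbb P(\text{play }a,\ \bar r_t<\Delta)\le\delta+c$. Hence $\mathbb P(\bar r_t\ge\Delta,\ \mathcal E)\ge0.2-3c\ge0.1$.

The base experiment does not depend on $t$, so we may sum over rounds. Client $i$ contributes at least

$$\frac{T_i\Delta}{10}=\frac{p\sqrt{c\kappa T_i}}{1400},$$

which is at least an absolute constant times $d^{1/4}p^{3/4}\sqrt{T_i}$. Some legal value of $(u,\beta_1,\dots,\beta_N)$ attains at least this average. ∎

## Appendix C. Proof of Lemma 2

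**Delayed matrices:** Let $S_t^{\rm all}=I/\kappa+\sum_{\tau\le t}\tilde x_\tau\tilde x_\tau^\top$, where the sum runs over all clients. By Lemma 8,

$$\log\det(\kappa S^{\rm all}_T)\le d\log(1+\kappa T). \tag{9}$$

The matrix $\bar S$ only increases. By (D1) and the upload rule, $\Delta S_i\preceq\bar S/N^2$ for every $i$ after the upload step of each round. By the download rule, at the end of each round

$$S\preceq2\bar S,\qquad S_t^{\rm all}=S+\sum_i\Delta S_i\preceq3\bar S. \tag{10}$$

At the time of a download, $\bar S\preceq S$ gives

$$S_t^{\rm all}\preceq2S,\qquad \frac{I}{\kappa N^2}+\Delta S_i\preceq\frac{2S}{N^2}. \tag{11}$$

**The estimating equation:** Fix a download. In this paragraph all data matrices and sums refer to uploaded rounds. Put

$$\hat\beta_i=(I+Z_i^\top Z_i)^{-1}Z_i^\top(y_i-X_i\hat\theta),\qquad \mathrm{res}_i=y_i-X_i\hat\theta-Z_i\hat\beta_i=\Omega_i(y_i-X_i\hat\theta).$$

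The equation $(I+\sum_iH_i)\hat\theta=\sum_ih_i$ and the definition of $\hat\beta_i$ say that

$$\sum_i\Psi_i^\top\mathrm{res}_i=\hat\theta,\qquad Z_i^\top\mathrm{res}_i=\hat\beta_i. \tag{12}$$

Let $\vartheta=\hat\theta-\theta$ and $\gamma_i=\hat\beta_i-\beta_i$. Write $v=(\vartheta,\gamma_1,\dots,\gamma_N)$ and $w^*=(\theta,\beta_1,\dots,\beta_N)$. Define $\lambda_t,\varepsilon_t$ at each client by (5), so that the residual in round $t$ is $\eta_t-\varepsilon_t$. Taking the inner product of (12) with $v$ gives

$$Q:=\|v\|^2+\sum\varepsilon_t^2+(\kappa-1)\sum\lambda_t\varepsilon_t=\sum\varepsilon_t\eta_t-\langle v,w^*\rangle+(\kappa-1)\sum\lambda_t\eta_t. \tag{13}$$

Let $\phi_t\in\mathbb R^{d+Np}$ be the arm $a_t$ placed in the coordinates of $\theta$ and $\beta_{i_t}$, and let $W=I+\sum\phi_t\phi_t^\top$. Applying Lemma 8 at each client with $q_0=\gamma_i$ gives

$$2Q\ge\|v\|^2+\sum\varepsilon_t^2+\|\vartheta\|^2+(2\kappa-1)\sum\lambda_t^2\ge\|v\|_W^2+\kappa\|\vartheta\|_S^2. \tag{14}$$

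Suppose $\vartheta$ lies in the kernel of $I+\sum_iH_i$. The same calculation with $y=0$ and $w^*=0$ gives $Q=0$, and hence $\vartheta=0$. So the inverse in (2) exists.

**The noise terms:** Each of the five bounds used from here on is applied with failure probability $\delta/5$.

The uploaded rounds are the first $n_i$ rounds of each client, for some $(n_i)\in\{0,\dots,T\}^N$. For fixed $(n_i)$, whether a round belongs to this set is known before its noise is drawn. Apply Lemma 6 with a union bound over $(n_i)$, and use $\|w^*\|^2\le N+1$. At every download,

$$\Big|\sum\varepsilon_t\eta_t-\langle v,w^*\rangle\Big|\le\rho_2\|v\|_W,\qquad \rho_2^2=O(\Lambda(d+Np)).$$

For the last sum in (13), we follow He et al. (2022) and subtract the unsent rounds from the set of all rounds. Apply Lemma 6 to all the $\tilde x_t$, with $M_0=I/\kappa$. Apply it also, for each starting round $t_0$, to the rounds $t\ge t_0$ with $i_t=i_{t_0}$, with $M_0=I/(\kappa N^2)$. By (9) and a union bound over $t_0$, all these self-normalized sums have norm at most some $\rho_0=O(\sqrt{d\Lambda})$. By (11),

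$$\Big|\sum\lambda_t\eta_t\Big|\le\sqrt2\rho_0\|\vartheta\|_S+N\cdot\frac{\sqrt2\rho_0}N\|\vartheta\|_S\le3\rho_0\|\vartheta\|_S .$$

Combining these bounds with (13) and (14),

$$\begin{aligned}\|v\|_W^2+\kappa\|\vartheta\|_S^2&\le2\rho_2\|v\|_W+6\kappa\rho_0\|\vartheta\|_S\\&\le\|v\|_W^2+\rho_2^2+\tfrac\kappa2\|\vartheta\|_S^2+18\kappa\rho_0^2 .\end{aligned}$$

Hence $\|\vartheta\|_S^2\le36\rho_0^2+2\rho_2^2/\kappa\le\rho_g^2$. Before the first download, $\|\theta-\hat\theta\|_{\bar S}\le1\le\rho_g$.

**The local constraint:** At the true parameters, the term for $J$ in (3) is $\eta_J^\top P_J\eta_J$. For $|J|>1$, Lemma 6 with $M_0=\mu I$ and a union bound over the starting round shows that this is $O(p\Lambda)$. For $|J|=1$, the sub-Gaussian tail bound and a union bound give $O(\Lambda)$. There are $O(\Lambda)$ intervals in $\mathcal J_{s-1}$, so the sum is at most $\rho_l^2$. ∎

## Appendix D. Proof of Lemma 3

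The argument is deterministic. Let $L=1+\lfloor\log_2T\rfloor$. Always $\bar r_t\le4$.

Call a round *ordinary* if $\det S_t^{\rm all}\le2\det S_{t-1}^{\rm all}$. By (9), only $O(d\Lambda)$ rounds are not ordinary, and their contribution is within the claimed bound. In an ordinary round, (D1) and (10) give $S_t^{\rm all}\preceq6\bar S$.

Fix a client with $n$ rounds. Write $S_{(s)}$ for the value of $S_t^{\rm all}$ in its $s$-th round. If this round is ordinary, the difference $(\vartheta,\gamma)$ of any two points of $\mathcal C_t$ satisfies

$$\|\vartheta\|_{S_{(s)}}\le5\rho_g,\qquad\|\gamma\|\le2,\qquad\sum_{J\in\mathcal J_{s-1}}\|X_J\vartheta+Z_J\gamma\|_{P_J}^2\le4\rho_l^2. \tag{15}$$

**Removing the dependence on $s$:** The first constraint in (15) changes from round to round. We replace it by one fixed constraint in a larger space.

Let $\xi$ consist of $\gamma\in\mathbb R^p$ and one vector $\xi_J\in\mathbb R^d$ for each dyadic interval $J\subseteq[n]$. Put $\omega=5\rho_g\sqrt L/\rho_l$ and

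$$\lambda_s(\xi)=\omega\sum_{J\ni s}\tilde x_s^\top S_{(\max J)}^{-1/2}\,\xi_J .$$

Define $q_s(\xi)$ and $\varepsilon_s(\xi)$ by (4), starting from $q_0=\gamma$. Write these linear maps as $\lambda=F\xi$, $\varepsilon=A\xi$ and $q_s=K_s\xi$. Subscripts $s$ and $J$ on $F$ and $A$ select rows. Since $S_{(\max J)}\succeq S_{(s)}$ for $s\in J$,

$$\|F\|_{\rm F}^2\le\omega^2Lg,\qquad\text{where }g=\sum_{s\le n}\|\tilde x_s\|^2_{S_{(s)}^{-1}}. \tag{16}$$

Given $(\vartheta,\gamma)$ satisfying (15), take $\xi_J=S_{(\max J)}^{1/2}\vartheta/\omega$ for $J\in\mathcal J_s$, and $\xi_J=0$ otherwise. Then $\|\xi\|^2\le4+\rho_l^2$, and $\lambda_j(\xi)=\langle\vartheta,\tilde x_j\rangle$ for all $j\le s$. By (5), $\varepsilon_j(\xi)=\langle\vartheta,x_j\rangle+\langle\gamma,z_j\rangle$ for all $j\le s$.

Define

$$M_s=I+\sum_{J\in\mathcal J_s}A_J^\top P_JA_J,\qquad v_s=A_sM_{s-1}^{-1}A_s^\top .$$

Then $\xi^\top M_{s-1}\xi\le9\rho_l^2$, so $\bar r_t^2\le9\rho_l^2v_s$ by Cauchy–Schwarz. Since also $\bar r_t\le4$, in an ordinary round

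$$\bar r_t^2\le32\rho_l^2\log(1+v_s). \tag{17}$$

**A determinant bound for one interval:** Let $J=\{j+1,\dots,k\}$. By (4),

$$\varepsilon_J=Z_Jq_j+E_J\lambda_J,$$

where $E_J$ is lower triangular with diagonal entries $1+\kappa\ell_s$. By Lemma 8, $E_J^{-1}$ is a contraction. Therefore

$$\begin{aligned}\log\det(I+E_JF_JF_J^\top E_J^\top)&=2\log\det E_J+\log\det(E_J^{-1}E_J^{-\top}+F_JF_J^\top)\\&\le2\kappa\sum_{s\in J}\ell_s+\|F_J\|_{\rm F}^2 .\end{aligned} \tag{18}$$

Since $\ell_s\le1$, (D3) gives $\sum_s\ell_s\le2p\log(1+T)$. So the right side of (18), summed over any disjoint intervals, is at most

$$\Gamma:=4\kappa p\log(1+T)+\|F\|_{\rm F}^2 .$$

**The potential $\log\det M_s$:** To pass from $M_{s-1}$ to $M_s$, first add the singleton $\{s\}$. This increases the log-determinant by $\log(1+v_s)$. Then merge pairs of sibling intervals until the partition is $\mathcal J_s$. Each dyadic interval of length greater than one is created by exactly one merge.

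All the matrices $P_{J'}$ are at most the identity. So the matrix before the merge that creates $J$ is at most the matrix after it plus $A_J^\top(I-P_J)A_J$. By (D2), this merge lowers the log-determinant by at most

$$\log\det\big(I+A_J^\top(I-P_J)A_J\big).$$

By the ridge regression identity,

$$\varepsilon_J^\top(I-P_J)\varepsilon_J=\min_q\big\{\|\varepsilon_J-Z_Jq\|^2+\mu\|q\|^2\big\}\le\|E_J\lambda_J\|^2+\mu\|q_j\|^2 .$$

By (D2) again, the loss is at most the right side of (18) plus $\mu\|K_j\|_{\rm F}^2$. From (4), $\|K_j\|_{\rm F}^2\le p+\kappa^2T\|F\|_{\rm F}^2$. There are at most $n$ merges, spread over at most $L$ interval lengths, and $\mu=(\kappa T)^{-2}$. The total loss is therefore at most $L\Gamma+p+\|F\|_{\rm F}^2$.

Finally, $M_n\preceq I+A^\top A$. Since $F$ does not involve $\gamma$, we have $AA^\top=Z_{[n]}Z_{[n]}^\top+E_{[n]}FF^\top E_{[n]}^\top$. By (D2) and (18), $\log\det M_n\le p\log(1+T)+\Gamma$. Altogether,

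$$\sum_{s\le n}\log(1+v_s)\le(L+2)\Gamma. \tag{19}$$

**Summing over clients:** By (16), (17) and (19), the ordinary rounds of this client satisfy

$$\sum\bar r_t^2=O\big(\Lambda^2\rho_l^2\kappa p+\Lambda^3\rho_g^2\,g\big).$$

By (D3) and (9), the quantities $g$ of all the clients sum to $O(d\Lambda)$. Substituting the values of $\rho_g$ and $\rho_l$,

$$\sum_{t\text{ ordinary}}\bar r_t^2=O\Big(\Lambda^5\big(d^2+Np(\kappa p+d/\kappa)\big)\Big).$$

Cauchy–Schwarz completes the proof. ∎

## Appendix E. Proof of Theorem 4 and Corollary 5

**Regret:** On the event of Lemma 2, every $\mathcal C_t$ contains $(\theta,\beta_{i_t})$. So the indices are valid, and

$$r_t\le U_t(a_t)-f_{i_t}(a_t)\le\bar r_t .$$

The chosen $\kappa$ satisfies $\kappa p+d/\kappa\le2\sqrt{p(d+p)}$, and Lemma 3 gives the stated bound.

**Communication cost:** Each download doubles $\det\bar S$. By (9), there are at most $Nd\log_2(1+\kappa T)$ download messages.

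Just before an upload, $S\preceq2\bar S$. By (D2) and concavity of the logarithm, the upload increases $\log\det S$ by at least

$$\log\det\big(I+\tfrac12\bar S^{-1}\Delta S_i\big)\ge\tfrac12\log(1+N^{-2})\ge\frac1{4N^2}.$$

By (9), there are at most $4N^2d\log(1+\kappa T)$ uploads. ∎

**Proof of Corollary 5:** For the upper bound, run Algorithm 1 with failure probability $1/T$.

For the lower bound, let the clients take turns. We use Theorem 24.2 of Lattimore and Szepesvári (2020) in the averaged form given by its proof. For $k\le2n$, with the unit ball of $\mathbb R^k$ as the arm set and Gaussian noise, there is a prior on parameters of squared norm $k^2/(48n)$ under which every algorithm has expected regret $\Omega(k\sqrt n)$ in $n$ rounds.

Applying this to the global features, with the local features set to zero, gives $\Omega(d\sqrt T)$. Applying it independently to each client's local features, with the global features set to zero, gives $\Omega(p\sqrt{NT})$. If $d<C_1p$, the latter bound covers the middle term. Otherwise Theorem 1 supplies it. ∎

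## Appendix F. The Context Regularity Assumption

Assumption 1 of Li and Wang (2022) imposes two conditions on the global feature $x$ of each of the $K$ arms. First, $\mathbb E\,xx^\top=\Sigma_c\succeq\lambda_cI$ for some $\lambda_c>0$. Second, for every unit vector $v$, the variable $\langle v,x\rangle^2$ is sub-Gaussian about its mean, with variance parameter at most $\lambda_c^2/(8\log4K)$.

Whether sub-Gaussianity is defined by moment generating functions or by tails, the variance is at most four times this parameter. The assumption therefore implies $\operatorname{Var}\langle v,x\rangle^2<\lambda_c^2/2$ for every unit $v$. Li et al. (2025) remarked that examples are hard to find. In dimension at least two, there are none.

**Proposition 9.** *If $d\ge2$ and $x$ is bounded with $\mathbb E\,xx^\top=\Sigma_c\succeq\lambda_cI$, then $\operatorname{Var}\langle v,x\rangle^2\ge\lambda_c^2/2$ for some unit vector $v$.*

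*Proof.* Put $\bar x=\Sigma_c^{-1/2}x$. Averaging over unit vectors $e$ in the first coordinate plane, the mean of $\mathbb E\langle e,\bar x\rangle^4$ is

$$\tfrac38\,\mathbb E(\bar x_1^2+\bar x_2^2)^2\ge\tfrac32 .$$

Since $\mathbb E\langle e,\bar x\rangle^2=1$, some $e$ has $\operatorname{Var}\langle e,\bar x\rangle^2\ge1/2$. Take $v=\Sigma_c^{-1/2}e/\|\Sigma_c^{-1/2}e\|$ and use $\|\Sigma_c^{-1/2}e\|^2\le1/\lambda_c$. ∎
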